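# A Complexity Dichotomy for Bond-Wise Port-Hamiltonian Formulations of Unmodulated Multi-Bond Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deriving an explicit port-Hamiltonian model from a multi-bond graph involves choices that should keep each multi-bond intact. We determine the complexity of two of them for unmodulated graphs with rational parameters, positive definite resistors and positive definite quadratic storages. The first is the splitting of fully coupled resistors in the sufficient condition of Pfeifer et al. The second is the selection of whole storages as the state, when there are dependent storages but no constraints involving sources. Every finite library of transformer and gyrator ratios determines a matrix algebra. Both problems are solvable in polynomial time if this algebra has at most two non-zero orthogonal idempotents, and both are NP-complete otherwise. In particular, testing the sufficient condition is NP-complete for three-dimensional bonds and two fixed rotations. If the only ratio is the cyclic shift of $N\ge2$ phases, both problems are polynomial for prime $N$ and NP-complete for composite $N$.

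## 1 Introduction

**Motivation:** Pfeifer et al. [1] convert multi-bond graphs into explicit port-Hamiltonian systems (PHSs). Their sufficient condition asks for a splitting of the resistor variables into inputs and outputs under which the resistive relation is symmetric. Their algorithm tries one splitting and stops if it fails. They also exclude dependent storages, which they leave to future work.

Two improvements suggest themselves. One is to find a suitable splitting whenever it exists. The other is to admit dependent storages and keep some of the storages as the state. For single bonds, both tasks are Gaussian elimination. We show exactly for which transformers and gyrators they remain tractable on multi-bonds, assuming P $\ne$ NP.

**Related literature:** Every constant Dirac structure has an input-output representation if its scalar ports may be treated separately [2]. Dependent storages are addressed in [3]. Ref. [4] gives necessary and sufficient rank conditions for explicit PHSs of networks of one-ports and transducers. Difficulties with the causality of vector bonds are known in multibody modelling [5]. We know of no earlier complexity result for the two tasks above.

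The closest work is in matroid theory, whose use for networks is surveyed in [6]. A basis that is a union of prescribed pairs of vectors can be found in polynomial time [7], whereas triples encode three-dimensional matching [8]. This suggests a threshold at bond dimension three when all ratios are allowed. It does not settle the question for given ratios, and we shall see that the bond dimension is not the deciding quantity.

We borrow two further ideas. Describing expressible relations by their symmetries comes from constraint satisfaction [9]. Passing to the semisimple quotient of an algebra is used in [10] to classify noncommutative determinants.

**Contributions:** For unmodulated graphs under the assumptions of Section 2, we give (i) a characterisation of the libraries for which both tasks always succeed and (ii) a classification of every finite rational library, gyrators included, as polynomial or NP-complete. We also give (iii) a second classification of the splitting task, for junction structures whose interior variables are determined by the exterior ones.

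**Paper organisation:** Section 2 states the problems and Section 3 the main theorem, which is proved in Section 4. Section 5 lists the resulting algorithm. Sections 6 and 7 contain examples and a conclusion. Appendix A supplies a subroutine.

**Notation:** We write "bond" for "multi-bond". For a block vector $w=(w_1,\dots,w_k)$ and $S\subseteq\{1,\dots,k\}$, let $w_S=(w_i)_{i\in S}$. An *algebra* is a unital $\mathbb Q$-subalgebra $\mathcal B\subseteq\mathbb Q^{N\times N}$. A block matrix is *over* $\mathcal B$ if its blocks lie in $\mathcal B$. By the Cayley–Hamilton theorem, the inverse of an invertible matrix over $\mathcal B$ is again over $\mathcal B$.

Let $\ell(\mathcal B)$ be the largest number of non-zero matrices $P_i\in\mathcal B$ with $P_i^2=P_i$ and $P_iP_j=0$ for $i\neq j$. Clearly $\ell(\mathcal B)\le N$.

## 2 Problem definition

We use the non-degenerate $N$-dimensional bond graphs of [1]. They are connected and consist of storages (C), resistors (R), sources (Sf, Se), 0- and 1-junctions, transformers and gyrators. A transformer or gyrator with incoming bond $j$ and outgoing bond $k$ satisfies, respectively,

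$$f_j=Uf_k,\quad e_k=U^\top e_j\qquad\text{or}\qquad e_j=Vf_k,\quad e_k=V^\top f_j. \tag{1}$$

A *library* is a pair of finite sets $\mathbb L_{\rm TF},\mathbb L_{\rm GY}\subset GL_N(\mathbb Q)$. It is fixed, and the bond graph is the input.

**Assumption 2.1.** All ratios are constant and belong to the library. Resistors satisfy $f_i=D_ie_i$. Storages satisfy $\dot x_i=f_i$ and $e_i=Q_ix_i$. The matrices $D_i$ and $Q_i$ are constant, rational, symmetric and positive definite.

Put $D=\operatorname{blkdiag}(D_i)$, $Q=\operatorname{blkdiag}(Q_i)$, $u=(f_{\rm Sf},e_{\rm Se})$ and $y=(e_{\rm Sf},f_{\rm Se})$.

The *junction equations* are the equations of all junctions, transformers and gyrators. The exterior parts of their solutions form a Dirac structure [1, Theorem 3.1(i)]. Its dimension is $N$ times the number of exterior bonds, and on it

$$u^\top y=e_{\rm C}^\top f_{\rm C}+e_{\rm R}^\top f_{\rm R}. \tag{2}$$

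As in [1], we write its kernel representation as

$$-F_{\rm C}f_{\rm C}-F_{\rm R}f_{\rm R}+F_{\rm Sf}f_{\rm Sf}+F_{\rm Se}f_{\rm Se}+\sum_{\alpha\in\{\rm C,R,Sf,Se\}}E_\alpha e_\alpha=0 .$$

Let $F_0=(F_{\rm C}\ E_{\rm Sf}\ F_{\rm Se})$. A *splitting* is a set of columns $F_{\rm R,1}$ of $F_{\rm R}$ such that the columns of $(F_0\ F_{\rm R,1})$ form a basis of $\operatorname{im}(F_0\ F_{\rm R})$. The remaining resistor coordinates get the index 2. The sufficient condition of [1, Theorem 3.1(iv)] is that $F_0$ has full column rank and that, for a splitting, the resistive relation takes the form

$$\begin{pmatrix}e_{\rm R,1}\\-f_{\rm R,2}\end{pmatrix}=-\tilde R\begin{pmatrix}-f_{\rm R,1}\\e_{\rm R,2}\end{pmatrix},\qquad \tilde R=\tilde R^\top\succeq0. \tag{3}$$

A resistor is *fully coupled* if no permutation of coordinates makes $D_i$ block diagonal with more than one block.

**Problem R.** A bond graph satisfies Assumption 2.1, its resistors are fully coupled, and $F_0$ has full column rank. Is there a splitting for which (3) holds?

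The second problem does not refer to any particular method. A *linear explicit PHS* is a system

$$\begin{pmatrix}-\dot\xi\\y\end{pmatrix}=\Phi\begin{pmatrix}\nabla H(\xi)\\u\end{pmatrix},\qquad \Phi+\Phi^\top\succeq0, \tag{4}$$

with constant $\Phi$ and quadratic $H\ge0$. Separating the symmetric and skew-symmetric parts of $\Phi$ gives the form of [1, Definition 2.4].

**Definition 2.2.** A set $S$ of storages is a *state set* if

(a) there is a map $\varphi$ with $x=\varphi(x_S)$ along all trajectories of the bond graph, and

(b) the parts $(x_S,u,y)$ of these trajectories are exactly the trajectories of a system (4) on $\mathbb R^{N|S|}$.

**Problem C.** A bond graph satisfies Assumption 2.1, and its junction equations imply

$$u=0,\ \ e_{\rm C}=0,\ \ f_{\rm R}=e_{\rm R}=0\quad\Longrightarrow\quad y=0. \tag{5}$$

Is there a state set?

Condition (5) excludes constraints that involve sources. It admits dependent storages, because full column rank of $F_0$ means that $f_{\rm C}=0$ follows in (5) as well.

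A *scalar solution* of Problem R is any splitting. A scalar solution of Problem C is a set of scalar components of $x$ that are coordinates on the set of attainable states. It *cuts* an element if it contains some but not all of that element's $N$ coordinates.

**Definition 2.3.** A junction structure is *determinate* if the only solution of the junction equations with zero exterior variables is zero.

## 3 Main theoretical result

We attach two algebras to the library. If $\mathbb L_{\rm GY}=\emptyset$, let $\mathbb G=\mathbb L_{\rm TF}$. Otherwise fix $V_0\in\mathbb L_{\rm GY}$ and let

$$\mathbb G=\{U,\ V_0^{-1}U^{-\top}V_0: U\in\mathbb L_{\rm TF}\}\ \cup\ \{V_0^{-1}V,\ V_0^{-1}V^\top: V\in\mathbb L_{\rm GY}\}.$$

Let $\mathcal A_0$ be the algebra generated by $\mathbb G$. Let $\mathcal A\supseteq\mathcal A_0$ be its bicommutant, that is, the set of rational matrices commuting with every matrix that commutes with all of $\mathbb G$.

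**Theorem 3.1.** *For every library, the following statements hold.*

*(i) For each of Problems R and C, all instances are positive if and only if $\mathcal A_0$ is a division algebra.*

*(ii) If $\ell(\mathcal A)\le2$, both problems are solvable in deterministic polynomial time, including the construction of the PHS.*

*(iii) If $\ell(\mathcal A)\ge3$, both problems are NP-complete. Moreover, for an absolute constant $\varepsilon>0$, it is NP-hard to distinguish positive instances from instances in which every scalar solution cuts at least a fraction $\varepsilon$ of the resistors or storages, respectively.*

*(iv) For Problem R restricted to determinate junction structures, (ii) and (iii) hold with $\mathcal A_0$ in place of $\mathcal A$. For Problem C under the same restriction, (iii) holds with $\mathcal A_0$.*

Thus $N\le2$ is always tractable. For $N\ge3$, the answer depends on the library. Unless P = NP, no polynomial-time refinement of Algorithm 1 of [1] decides the sufficient condition of that paper, even for $N=3$ and constant ratios.

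**Remark 3.2.** The two lower bounds have different meanings. A negative instance of Problem R still has an explicit PHS, which the proof of Lemma 4.2 constructs. Hardness of Problem R is therefore a limit of the symmetry requirement in (3). Hardness of Problem C applies to every method that returns whole storages as the state. It disappears if storages may be cut.

## 4 Proof of Theorem 3.1

Section 4.1 reduces both problems to one question about subspaces. Section 4.2 studies the subspaces that a library can produce. Sections 4.3 and 4.4 treat the tractable and the hard cases.

### 4.1 Reduction to block bases

Call $S$ a *block basis* of a subspace $W\subseteq(\mathbb R^N)^k$ if $w\mapsto w_S$ maps $W$ bijectively onto $(\mathbb R^N)^S$. Equivalently, $W$ is complementary to the space of vectors that vanish on $S$. Taking orthogonal complements shows that $S$ is a block basis of $W$ exactly if its complement is one of $W^\perp$. The same holds for sets of scalar coordinates.

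Taking the sets over all solutions of the junction equations, define

$$W_{\rm R}=\{f_{\rm R}: u=0,\ e_{\rm C}=0,\ e_{\rm R}=0\},$$

$$W_{\rm C}=\{f_{\rm C}: u=0,\ e_{\rm C}=0,\ f_{\rm R}=e_{\rm R}=0\}.$$

**Lemma 4.1.** *An instance of Problem R is positive if and only if $W_{\rm R}$ has a block basis.*

**Proof.** The space $W_{\rm R}$ is the kernel of $f_{\rm R}\mapsto F_{\rm R}f_{\rm R}$ modulo $\operatorname{im}F_0$. Hence a set of coordinates is a splitting exactly if $W_{\rm R}$ projects bijectively onto the other coordinates.

Solving $f_{\rm R}=De_{\rm R}$ for the left-hand side of (3) gives

$$\tilde R=\begin{pmatrix}D_{11}^{-1}&D_{11}^{-1}D_{12}\\-D_{21}D_{11}^{-1}&D_{22}-D_{21}D_{11}^{-1}D_{12}\end{pmatrix}.$$

This matrix is symmetric exactly if $D_{12}=0$, and it is then positive definite. For fully coupled resistors, $D_{12}=0$ means that no resistor is cut. ∎

**Lemma 4.2.** *In Problem C, the attainable states form the space $\mathcal X=Q^{-1}W_{\rm C}^\perp$. A set of storages is a state set if and only if its complement is a block basis of $W_{\rm C}$.*

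**Proof.** Put $w=(e_{\rm C},u)\in\mathbb R^n$ and $z=(-f_{\rm C},y)$. Let $\mathcal R$ be the space of pairs $(w,z)$ that come from solutions with $f_{\rm R}=De_{\rm R}$. By (2),

$$w^\top z=e_{\rm R}^\top De_{\rm R}\ge0. \tag{6}$$

So $w=0$ forces $e_{\rm R}=f_{\rm R}=0$. By (5), $\mathcal N:=\{z:(0,z)\in\mathcal R\}$ equals $W_{\rm C}\times\{0\}$.

With $n_{\rm R}$ resistors, the Dirac structure has dimension $n+Nn_{\rm R}$. The resistor equations leave a subspace of dimension at least $n$, on which the map to $(w,z)$ is injective. Thus $\dim\mathcal R\ge n$.

Adding multiples of elements of $\mathcal N$ to $z$ in (6) shows that $w\in\mathcal N^\perp$. Since $\dim\mathcal R\ge n$, every $w\in\mathcal N^\perp$ occurs. Choose a matrix $Y$ with $(w,Yw)\in\mathcal R$ for all $w\in\mathcal N^\perp$. Then

$$(w,z)\in\mathcal R\iff w\in\mathcal N^\perp\ \text{ and }\ z-Yw\in\mathcal N.$$

The first condition says that $x\in\mathcal X$. Write $x=T\xi$, where the columns of $T$ are a basis of $\mathcal X$. Set

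$$\hat Q=T^\top QT,\qquad H=\tfrac12\xi^\top\hat Q\xi,\qquad L=\operatorname{blkdiag}(QT\hat Q^{-1},I).$$

Then $w=L(\nabla H,u)$, $L^\top z=(-\dot\xi,y)$ and $\ker L^\top=\mathcal N$. The second condition therefore becomes (4) with

$$\Phi=L^\top YL. \tag{7}$$

Here $\Phi+\Phi^\top\succeq0$ by (6). In particular, every point of $\mathcal X$ lies on a trajectory.

In Definition 2.2, (a) says that $x\mapsto x_S$ is injective on $\mathcal X$, and (b) implies that it is surjective. Conversely, if it is bijective, we can take $\xi=x_S$. As $Q$ is block diagonal, bijectivity means that $S$ is a block basis of $W_{\rm C}^\perp$. ∎

Gaussian elimination computes $W_{\rm R}$ and $W_{\rm C}$ and verifies a block basis. Both problems are therefore in NP.

### 4.2 Subspaces produced by a library

We first bound what a library can express.

**Lemma 4.3.** *Let $W$ be $W_{\rm R}$ or $W_{\rm C}$.*

*(a) $W$ is a projection, onto some of the vector unknowns, of the solution space of a homogeneous system over $\mathcal A_0$.*

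*(b) If $S$ is a block basis of $W$, then the matrix $T$ with $w=Tw_S$ on $W$ is over $\mathcal A$.*

*(c) For a determinate instance of Problem R and $W=W_{\rm R}$, this matrix is over $\mathcal A_0$.*

**Proof.** (a) If $\mathbb L_{\rm GY}=\emptyset$, flows and efforts decouple. We may set all efforts to zero, and the flow equations are over $\mathcal A_0$. Otherwise substitute $e=V_0\hat e$ on every bond. The equations in (1) that involve efforts become

$$\hat e_j=V_0^{-1}U^{-\top}V_0\hat e_k,\qquad \hat e_j=V_0^{-1}Vf_k,\qquad \hat e_k=V_0^{-1}V^\top f_j .$$

So all junction equations are over $\mathcal A_0$. The remaining conditions set whole vector unknowns to zero.

(b) Let $X$ commute with $\mathbb G$. By (a), applying $X$ to every block preserves $W$. Hence $X$ commutes with each block of the rational matrix $T$.

(c) Let there be $m$ interior and $m'$ exterior bonds. There are $2m+m'$ vector junction equations in $2m+2m'$ vector unknowns. Add the $m'$ equations

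$$e_{\rm C}=0,\qquad u=0,\qquad f_i=v_i\ \ (i\in S),\qquad e_i=0\ \ (\text{resistors } i\notin S).$$

The resistors outside $S$ form a splitting. By [1, Theorem 3.1(ii)], the variables just prescribed are the inputs of an explicit representation, so they determine all exterior variables. By determinacy they determine all variables. The square system is therefore invertible.

If $\mathbb L_{\rm GY}=\emptyset$, its flow part is a direct summand and is invertible on its own. In both cases the flows are obtained by inverting a matrix over $\mathcal A_0$. Since $Tv\in W_{\rm R}$, the unique solution has $f_{\rm R}=Tv$. ∎

For the converse direction, a *$\mathbb G$-system* is a finite set of equations

$$\sum_t\pm G_tv_{a(t)}=0,\qquad G_t\in\mathbb G\cup\{I\},$$

in unknowns from $\mathbb R^N$. The unknowns $v_1,\dots,v_k$ are *visible* and the others are *hidden*. The system *defines* the projection of its solution space onto the visible unknowns. Rational scalar coefficients can be expressed by clearing denominators and repeating terms.

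Call the system *regular* if its scalar equations are linearly independent and the visible unknowns determine the hidden ones.

**Lemma 4.4.** *From a $\mathbb G$-system defining $W$, one can construct in polynomial time an instance of Problem R with $W_{\rm R}=W$, and an instance of Problem C with $W_{\rm C}=W$ and $Q=I$. Both are determinate if the system is regular.*

**Proof.** We first realise every $G\in\mathbb G$ as a transformer. The following identities follow from (1).

- Lead a bond $a$ and the outgoing bond of a gyrator $V$ into a two-port 0-junction. Let a two-port 1-junction feed the gyrator and a bond $b$. From $a$ to $b$, this is a gyrator $V^\top$.
- A transformer $U$ followed by a gyrator $V_0$ is a gyrator $U^{-\top}V_0$.
- A gyrator $V_0^\top$ followed by a gyrator $B$ is a transformer $V_0^{-1}B$.

A two-port junction realises the ratio $I$. In each case the terminal variables determine the inner ones.

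Add a hidden unknown $v_0$ and the equation $v_0=v_1+\dots+v_k$. Discard all unknowns and equations that are not connected to $v_0$. This preserves $W$ and regularity. By adding cancelling terms, we may assume that every unknown and every equation has at least two terms. Write the system as $Kv=0$.

Take a 1-junction with flow $v_a$ for each unknown and a 0-junction with effort $\lambda_b$ for each equation. For each term, lead a transformer $G_t$ from the 0-junction to the 1-junction. For a minus sign, insert a 1-junction with two outgoing bonds between the 0-junction and the transformer. Give each visible 1-junction an outgoing exterior bond.

The graph is connected, and its junction equations reduce to

$$Kv=0,\qquad K^\top\lambda=(e_1,\dots,e_k,0,\dots,0).$$

The exterior variables therefore range over $W\times W^\perp$. If the system is regular, zero exterior variables force $v=0$ and $\lambda=0$.

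For Problem C, attach storages with $Q_i=I$. There are no sources, so (5) holds.

For Problem R, attach resistors with $D_i=I+\mathbf 1\mathbf 1^\top$, and attach one storage to the junction of $v_0$. Setting $e_{\rm C}=0$ restores the equations above, so $W_{\rm R}=W$. The storage flow is the sum of the resistor flows, so $F_0$ has full column rank. ∎

The next lemma explains the appearance of the bicommutant. Its first part is a linear version of the indicator construction in [9].

**Lemma 4.5.** *For every $P\in\mathcal A$, some $\mathbb G$-system defines $\{(v,w):w=Pv\}$. If $P\in\mathcal A_0$, the system can be chosen triangular: starting from $v$, each equation determines one new unknown from earlier ones.*

**Proof.** Let $\delta_1,\dots,\delta_N$ be the unit vectors. As hidden unknowns take the columns of $N$ square matrices $X_1,\dots,X_N$, and impose

$$X_aG=GX_a\quad(G\in\mathbb G),\qquad v=\sum_aX_a\delta_a,\qquad w=\sum_aX_aP\delta_a .$$

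This is a $\mathbb G$-system. Indeed, if $X$ has columns $\eta_c$, then column $b$ of $XG=GX$ reads $\sum_cG_{cb}\eta_c=G\eta_b$.

The real solutions $X_a$ are real combinations of rational ones, so they commute with $P$. Hence $w=Pv$. Every $v$ is attained by taking $X_a=(\delta_a^\top v)I$.

If $P\in\mathcal A_0$, write $P$ as a rational combination of products of elements of $\mathbb G$, and evaluate $Pv$ one operation at a time. ∎

### 4.3 The tractable cases

**Proof of (i).** Let $\mathcal A_0$ be a division algebra. Bring the system of Lemma 4.3(a) into reduced echelon form over $\mathcal A_0$, with the unknowns that are projected away placed first. Rows with a pivot among these unknowns can always be satisfied. The other rows define $W$, and the retained unknowns without a pivot form a block basis.

Otherwise $\mathcal A_0$ contains a non-zero singular matrix $P$. By Lemma 4.5, a $\mathbb G$-system with $k=1$ defines $\operatorname{im}P$. Its dimension lies strictly between $0$ and $N$, so it has no block basis. Lemma 4.4 gives negative instances of both problems. ∎

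**Proof of (ii) and of the polynomial part of (iv).** Let $\mathcal B=\mathcal A$ in (ii) and $\mathcal B=\mathcal A_0$ in (iv). Let $\bar{\mathcal B}$ be the quotient of $\mathcal B$ by its radical.

The radical is nilpotent, orthogonal idempotents lift modulo it, and $\bar{\mathcal B}\cong\prod_i\Delta_i^{n_i\times n_i}$ with division algebras $\Delta_i$ [11]. Consequently $\ell(\mathcal B)=\sum_in_i$. Since $\ell(\mathcal B)\le2$,

$$\bar{\mathcal B}\cong\Delta,\qquad\bar{\mathcal B}\cong\Delta_1\times\Delta_2\qquad\text{or}\qquad\bar{\mathcal B}\cong\Delta^{2\times2}. \tag{8}$$

This isomorphism is fixed together with the library.

By rational linear algebra, compute the right $\mathcal B$-module

$$\mathcal M=\{M\in\mathcal B^{k\times1}:\operatorname{im}M\subseteq W\}$$

and its image $\bar{\mathcal M}\subseteq\bar{\mathcal B}^k$. Call $S$ a *candidate* if $\bar{\mathcal M}$ projects bijectively onto $\bar{\mathcal B}^S$.

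We claim that if $W$ has a block basis, then the candidates are exactly the block bases. Let a block basis have size $r$. Its matrix $T$ is over $\mathcal B$ by Lemma 4.3, so $\mathcal M=T\mathcal B^r$ and $\bar{\mathcal M}=\bar T\bar{\mathcal B}^r$. Both $T$ and $\bar T$ are injective, because they contain an identity submatrix.

Hence $S$ is a block basis exactly if the row submatrix $T_S$ is invertible, and a candidate exactly if $\bar T_S$ is invertible. These conditions are equivalent since the radical is nilpotent. This proves the claim.

It therefore suffices to find one candidate and test it against $W$. If there is none, or the test fails, the instance is negative. We distinguish the cases in (8).

*Case $\Delta$.* The candidates are the sets of coordinate functionals that form a basis of the dual of the $\Delta$-space $\bar{\mathcal M}$. A greedy choice finds one.

*Case $\Delta_1\times\Delta_2$.* Here $\bar{\mathcal M}=\bar{\mathcal M}_1\times\bar{\mathcal M}_2$. The candidates are the common bases of two matroids of the preceding kind. Independence is a rational rank test, so matroid intersection [12] takes polynomial time.

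*Case $\Delta^{2\times2}$.* Let $\Lambda\subseteq(\Delta^2)^k$ be the space of first columns of elements of $\bar{\mathcal M}$. Multiplication by matrix units shows that $\bar{\mathcal M}$ consists of all elements with both columns in $\Lambda$. Each index $i$ gives two coordinate functionals on $\Lambda$. A set $S$ is a candidate exactly if its pairs together form a basis of the dual of $\Lambda$. Discard the dependent pairs. Proposition A.4 then finds a largest independent union of pairs in polynomial time.

Finally, the PHS is given by [1, eq. (12)] for Problem R and by (7) for Problem C. ∎

### 4.4 The hard cases

**Proof of (iii) and of the hardness part of (iv).** Let $\mathcal B$ be as above, now with $\ell(\mathcal B)\ge3$. Choose non-zero orthogonal idempotents $P_1,P_2,P_3\in\mathcal B$. After replacing $P_3$ by $I-P_1-P_2$, their sum is $I$.

An instance of three-dimensional matching is a set $\mathbb T\subseteq\{1,\dots,r\}^3$. A *matching* is a subset in which no two triples agree in any position. It is *perfect* if it has $r$ elements.

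Petrank [13] proved that there are constants $c$ and $\gamma>0$ with the following property. Among instances in which each value occurs at most $c$ times in each position, it is NP-hard to distinguish those with a perfect matching from those in which all matchings have size at most $(1-\gamma)r$. We may assume that each value occurs in each position.

Let $W\subseteq(\mathbb R^N)^{\mathbb T}$ be the solution space of

$$\sum_{j=1}^3\ \sum_{t\in\mathbb T:\,t_j=a}P_jw_t=0,\qquad a=1,\dots,r. \tag{9}$$

Write (9) as $Kw=0$. Choose a basis of $\mathbb R^N$ adapted to $\bigoplus_j\operatorname{im}P_j$. In this basis, $K$ is a direct sum of copies of the incidence matrices of the three maps $t\mapsto t_j$. The $j$th matrix occurs $\operatorname{rank}P_j\ge1$ times.

Consequently $K$ has rank $Nr$. Its columns belonging to a set $S\subseteq\mathbb T$ are independent exactly if $S$ is a matching. Hence the block bases of $W$ are the complements of the perfect matchings.

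Compute each $P_jw_t$ by a copy of the fixed system from Lemma 4.5. Together with (9), this gives a $\mathbb G$-system of size $O(|\mathbb T|)$ that defines $W$. If $\mathcal B=\mathcal A_0$, use the triangular systems. The hidden unknowns are then determined, and eliminating them leaves the independent equations (9). So the system is regular. Lemmas 4.1, 4.2 and 4.4 prove NP-hardness.

For the gap, note that the scalar solutions of both constructed instances are the column bases of $K$. For Problem C this uses $Q=I$. Suppose that a column basis contains $p$ whole elements and cuts $s$ elements. Then $Nr\le N(p+s)$, and the $p$ whole elements form a matching. If all matchings have size at most $(1-\gamma)r$, it follows that

$$s\ge\gamma r\ge(\gamma/c)|\mathbb T| .$$

This proves the statement with $\varepsilon=\gamma/c$. ∎

**Remark 4.6.** The construction also applies to the *necessary* condition [1, eq. (13)], which says that $u=0$ implies $y=0$. Reverse the exterior bonds of the structure $W\times W^\perp$. Attach flow sources on $S$ and effort sources elsewhere. The condition says that $W$ projects injectively on $S$ and $W^\perp$ on its complement. By counting dimensions, this means that $S$ is a block basis. So for $\ell(\mathcal A)\ge3$ it is NP-complete to decide whether source types can be chosen to satisfy the necessary condition.

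## 5 Main practical result

Algorithm 1 collects the steps of Section 4.3. For $N=2$, the proof also works with $\mathcal B=\mathbb Q^{2\times2}$. In that dimension, arbitrary rational ratios may therefore be part of the input.

**Algorithm 1**

*Input:* an instance of Problem R or C, with $\ell(\mathcal B)\le2$.

1. Compute $W=W_{\rm R}$ or $W=W_{\rm C}$.
2. Compute $\mathcal M$ and $\bar{\mathcal M}$.
3. Search for a candidate $S$ by the method for the relevant case of (8).
4. If there is none, or $S$ is not a block basis of $W$, return "no".
5. For Problem R, give the resistors in $S$ the index 2 and return the PHS of [1, eq. (12)].
6. For Problem C, take the storages outside $S$ as the state and return (4) with (7).

## 6 Academic examples

None of the following libraries contains a gyrator.

**Polyphase networks.** For a single ratio $U$, the bicommutant is $\mathbb Q[U]$. Thus $\ell(\mathcal A)=\ell(\mathcal A_0)$ is the number of distinct irreducible rational factors of the minimal polynomial of $U$. The cyclic shift of $N$ phases has minimal polynomial $s^N-1$, with one such factor for each divisor of $N$. Both problems are therefore polynomial for prime $N$ and NP-complete for composite $N$. Six phases are hard, while seven are not.

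**Spatial rotations.** Let the library consist of rational rotations of $\mathbb R^3$. Then $\mathcal A_0$ is closed under transposition and hence semisimple. The double centraliser theorem gives $\mathcal A=\mathcal A_0$. If the rotations share an axis, $\mathcal A$ embeds in $\mathbb R\times\mathbb C$, and both problems are polynomial.

Otherwise let $\Pi_1,\Pi_2$ be the orthogonal projectors onto the distinct axes of two non-trivial rotations. They are rational polynomials in these rotations. The orthogonal projector $\Pi$ onto the plane of the axes is a rational polynomial in $\Pi_1+\Pi_2$. The idempotents $\Pi_1$, $\Pi-\Pi_1$ and $I-\Pi$ show that both problems are NP-complete, even on determinate structures.

For a small instance, take the half-turns about the first two coordinate axes, so that the $P_j$ are the coordinate projectors. Let $\mathbb T=\{111,122,212,221\}$. The attainable states are

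$$x_1=(a_1,a_2,a_3),\quad x_2=(a_1,b_2,b_3),\quad x_3=(b_1,a_2,b_3),\quad x_4=(b_1,b_2,a_3).$$

The state space has dimension six. Any two storages share a component, so there is no state set. Adding the triple $222$ adds $x_5=(b_1,b_2,b_3)$, and $\{1,5\}$ becomes the only state set.

**Planar rigid motions.** Take a quarter-turn and a translation,

$$U_1=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&1\end{pmatrix},\qquad U_2=\begin{pmatrix}1&0&1\\0&1&0\\0&0&1\end{pmatrix}.$$

The algebra $\mathcal A_0$ is block triangular with semisimple quotient $\mathbb Q(\mathrm i)\times\mathbb Q$, so $\ell(\mathcal A_0)=2$.

A rational matrix commuting with $U_1$ has the form $\operatorname{blkdiag}(Z,c)$ with $Z\in\mathbb Q(\mathrm i)$. Commuting with $U_2$ forces $Z=cI$. Hence $\mathcal A=\mathbb Q^{3\times3}$ and $\ell(\mathcal A)=3$. For this library, Problem R is polynomial on determinate structures and NP-complete in general. So parts (ii)–(iv) do require two different algebras.

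## 7 Conclusion

For unmodulated rational libraries, the number of orthogonal idempotents in one algebra decides whether Problems R and C are polynomial or NP-complete. The result limits both the test proposed in [1] and any extension that keeps whole storages as states. We have not classified modulated graphs or partially coupled resistors. Problem C on determinate structures also remains open when $\ell(\mathcal A_0)\le2<\ell(\mathcal A)$.

## A Matroid parity over a division algebra

The division algebra in (8) need not be commutative, and we need polynomial bit complexity. We therefore verify that Lovász's algorithm [7] meets both requirements. The argument follows the ideas of [8, Chapter 43] and is not claimed as new.

Fix a finite-dimensional division algebra $\Delta$ over $\mathbb Q$. Let $E$ be a finite family of two-dimensional subspaces, called *lines*, of a finite-dimensional $\Delta$-space. In this appendix, $e,f,g,h$ denote lines.

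For $F\subseteq E$, let $\langle F\rangle$ be its span. The family $F$ is a *matching* if $\dim\langle F\rangle=2|F|$, and a *$\nu$-matching* if also $|F|=\nu$. A *relation* of $F$ is a family of vectors $z_e\in e$, $e\in F$, with sum zero. For a subspace $A$, put

$$q_A(F)=\dim(\langle F\rangle+A)-|F| .$$

We use two elementary facts.

**(F1)** Modulo $A$, the family $F$ contains a matching of size at least $q_A(F)-\dim A$. Indeed, as long as $F$ is not a matching modulo $A$, some member can be deleted at the loss of at most one dimension.

**(F2)** Let $B$ be a matching, let $e\not\subseteq\langle B\rangle$, and suppose that $B+e$ is not a matching. Then $B+e$ has one non-zero relation up to scaling. Its support is the *circuit* $C(B,e)$, which contains $e$ and at least one other line. For $f\in C(B,e)$, the *exchange* $B+e-f$ is a matching whose span does not contain $f$. No circuit lies in a matching.

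Every procedure below stops as soon as some $B+e$ is a larger matching.

**Lemma A.1.** *Let $\mathfrak B$ be a list of $\nu$-matchings and let $B\in\mathfrak B$. Let $X\subseteq E$ contain no line that lies in all their spans. Let $A\subseteq\langle B\cap X\rangle$, and let $M\subseteq X$ be a matching with $q_A(M)>|B\cap X|$. With polynomially many exchanges one finds*

*(a) a $(\nu+1)$-matching, or*

*(b) a $\nu$-matching with a circuit meeting both $X$ and $E\setminus X$, or*

*(c) a $\nu$-matching whose span does not contain $A$.*

**Proof.** We modify $B$ and $M$ until an outcome occurs. Before that, each circuit used lies inside or outside $X$, so $|B\cap X|$ is constant.

The inclusion $A\subseteq\langle B\cap X\rangle$ also persists. For $F=B+e$ we have $\langle F\rangle=\langle F\cap X\rangle\oplus\langle F\setminus X\rangle$. Hence the new matching $B'$ satisfies $A\subseteq\langle F\cap X\rangle\cap\langle B'\rangle=\langle B'\cap X\rangle$.

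Put $\delta=|(B\cap X)\setminus M|$. If some $e\in M$ is not contained in $\langle B\rangle$, exchange it into $B$ for a line outside $M$. This lowers $\delta$.

Otherwise $\langle M\rangle+A\subseteq\langle B\rangle$. The inequality for $q_A$ gives $M\ne B\cap X$. Choose a line $d$ in their symmetric difference and $B^*\in\mathfrak B$ with $d\not\subseteq\langle B^*\rangle$. Keep both until $\delta$ drops. Since $d\subseteq\langle B\rangle$, some $e\in B^*$ is not contained in $\langle B\rangle$. Let $C=C(B,e)$.

1. If $C\cap X=\emptyset$, exchange $e$ into $B$ for some $f\in C\setminus B^*$.
2. If $C-e\subseteq M$, make such an exchange in both $B$ and $M$.
3. Otherwise choose $f\in(C-e)\setminus M$ and replace $B$ by $B'=B+e-f$. Add $e$ to $M$. If this creates a circuit, delete from $M$ a line of that circuit outside $B'$.

Adding $e$ to $M$ raises $\dim(\langle M\rangle+A)$ by at least one. Deleting a line of a circuit lowers it by at most one. So $q_A(M)$ never drops.

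Case 3 lowers $\delta$. Cases 1 and 2 preserve the symmetric difference and raise $|B\cap B^*|$. An outcome must therefore occur within $(\nu+1)^2$ exchanges. ∎

**Lemma A.2.** *Let a list of $\mu$-matchings in $E$ have spans with intersection zero. Suppose that their circuits form a connected hypergraph on $E$, and that $\dim\langle E\rangle\ge2\mu+2$. Then a $(\mu+1)$-matching can be found with polynomially many exchanges.*

**Proof.** Say that a $\mu$-matching $B$ *separates* $e$ and $f$ if $F=B+e+f$ spans dimension $2\mu+2$. The relations of $F$ are then spanned by two relations $z,z'$ with supports $C=C(B,e)$ and $C'=C(B,f)$.

*Step 1: if $C\cap C'\ne\emptyset$, we find a larger matching.* Put

$$p=\sum_{g\in C\setminus C'}z_g=-\sum_{g\in C\cap C'}z_g .$$

Then $p\ne0$, by uniqueness of the relation of $B+e$. The support of every non-zero relation of $F$ contains $C\setminus C'$ or equals $C'$. So its span contains $p$.

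Take a listed $B'$ with $p\notin\langle B'\rangle$. By dimension, some $g\in F$ is not contained in the span of $B'$ and $p$. Then $p\notin\langle B'+g\rangle$, so $C(B',g)\not\subseteq F$. Exchange $g$ into $B'$ for a line outside $F$. This preserves $p\notin\langle B'\rangle$ and raises $|B'\cap F|$. Repetition must end with a larger matching.

We may thus assume that separated lines always have disjoint circuits.

*Step 2: if $B$ separates $e,f$, and a listed circuit $C^*$ contains $e$ and $e'$, then we can separate $e',f$.* By (F2), write $C^*=C(B',e)$ for a $\mu$-matching $B'$. Choose $g\in F$ not contained in $\langle B'+e\rangle$. Then $B'$ separates $e,g$, so $C(B',g)$ is disjoint from $C^*$.

If $C(B',g)\not\subseteq F$, exchange $g$ for a line outside $F$. This preserves $C(B',e)=C^*$ and raises $|B'\cap F|$.

Eventually $C(B',g)\subseteq F$. This circuit avoids $e$, so it equals $C'$. Now $e'$ and $f$ lie in the two disjoint circuits of $B'+e+g$. Hence $e'\ne f$, and $B'+e+g-e'-f$ separates them.

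Since $\dim\langle E\rangle\ge2\mu+2$, a listed matching separates some pair $e,f$. Apply Step 2 along a chain of circuits from $e$ to $f$. It cannot reach $e'=f$, so a larger matching is found on the way. ∎

**Lemma A.3.** *Given $\mu$-matchings whose spans have intersection zero, polynomially many exchanges suffice to find a $(\mu+1)$-matching or to conclude that none exists.*

**Proof.** Let $X_i$ be the components of the hypergraph of listed circuits. Fix a listed $B$ and put $\mu_i=|B\cap X_i|$. If $\dim\langle X_i\rangle\le2\mu_i+1$ for all $i$, no matching is larger than $\sum_i\mu_i=\mu$.

Otherwise we find a matching of size greater than $\mu_i$ inside some $X_i$. If no listed matching supplies one, then all listed matchings meet each $X_i$ in exactly $\mu_i$ lines. In that case, apply Lemma A.2 to their restrictions to a component with $\dim\langle X_i\rangle\ge2\mu_i+2$.

Now Lemma A.1, with $A=0$ and $X=X_i$, gives a larger matching or a $\mu$-matching whose addition to the list merges components. The latter happens fewer than $|E|$ times. ∎

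**Proposition A.4.** *A maximum matching can be found in polynomial time.*

**Proof.** Maintain a list $\mathfrak B$ of $\nu$-matchings, starting with the empty matching. Let $Z$ be the intersection of their spans and $X$ the set of lines not contained in $Z$. Choose $B\in\mathfrak B$ minimising $\nu_0=|B\cap X|$, and put $A=Z\cap\langle B\cap X\rangle$. Since $\langle B\setminus X\rangle\subseteq Z\subseteq\langle B\rangle$, we have

$$Z=A\oplus\langle B\setminus X\rangle .$$

Any matching $M\subseteq X$ with $q_A(M)>\nu_0$ yields progress through Lemma A.1. In case (a), restart with the larger matching. In case (c), adding the new matching shrinks $Z$. In case (b), exchange out a line contained in $Z$; adding the result also shrinks $Z$.

First try $M=\emptyset$ and $M=B'\cap X$ for all $B'\in\mathfrak B$. If none qualifies, then $\mu=\nu_0-\dim A\ge0$, and every $B'\cap X$ has size $\nu_0$ and a span containing $A$. These spans intersect exactly in $A$. By (F1), we obtain $\mu$-matchings modulo $A$ whose spans have intersection zero.

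Apply Lemma A.3 modulo $A$ to the lines of $X$ that remain two-dimensional. A $(\mu+1)$-matching $M$ has $q_A(M)=\nu_0+1$ and yields progress.

If none exists, $B$ is maximum. Indeed, by (F1), any matching $M$ contains a matching modulo $A$ of size at least $|M|-\dim A$. At most $\mu$ of its lines belong to $X$. At most $\frac12\dim(Z/A)=\nu-\nu_0$ do not. Thus

$$|M|\le\dim A+\mu+\nu-\nu_0=\nu .$$

Each round raises $\nu$ or lowers $\dim Z$, so there are polynomially many rounds. All stored matchings are subsets of the input. The spaces $Z$ and $A$, the relations, and the vector $p$ of Lemma A.2 are recomputed from input lines by rational linear algebra of bounded nesting depth. All numbers therefore have polynomial length. ∎
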